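\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\NN}{\mathcal N}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Var}{Var}

\title{Heavy tails accelerate estimation in GARCH-It\^o models with option data: exact rates at every tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GARCH-It\^o-OI and GARCH-It\^o-IV models combine $n$ daily prices, about $m$ noisy prices per day, and option-implied volatility. Their parameters are known to be estimable at the rate $m^{-1/4}+n^{-1/2}$, with a normal limit when $n^2/m\to0$. We find the optimal rate of every parameter, for arbitrary $n,m\to\infty$ and every tail index $\kappa>0$ of the variance process. There are two transitions. For $\kappa<2$, option data determine the persistence parameter at the rate $n^{-1/\kappa}$, which can be faster than anything attainable from prices. For $\kappa\le1/2$, noisy prices alone determine two parameters faster than $n^{-1/2}m^{-1/4}$. We construct estimators that attain all the rates without knowledge of $\kappa$, and we prove matching local lower bounds. The studentized estimators are asymptotically standard normal in every regime, including those in which returns have infinite variance.
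\end{abstract}

\section{Introduction}

A volatility forecast can draw on three kinds of data. Daily returns are usually described by a GARCH recursion (Engle, 1982; Bollerslev, 1986). Intraday prices are described by an It\^o process observed with noise, and are summarized by a realized volatility such as the pre-averaging estimator of Jacod et al.\ (2009). Option prices supply an implied volatility. A model that uses all three raises the question of how much each of them reveals about the parameters.

Kim and Wang (2016) joined the first two kinds of data in the GARCH-It\^o model. Yuan, Zhou, Zhang and Cui (2019), henceforth YZZC, added the third in two ways. The implied variance drives the volatility in their GARCH-It\^o-OI model, and measures it with error in their GARCH-It\^o-IV model. For both, YZZC gave the rate $m^{-1/4}+n^{-1/2}$ for a quasi-maximum likelihood estimator and a $\sqrt n$ normal limit. They assumed $n^2/m\to0$ and a finite mean of the variance process. They concluded that option data leave the rate unchanged, and Song et al.\ (2021) reached the same conclusion for the realized GARCH-It\^o model.

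In this paper we show that the optimal rates are faster, differ between parameters, and depend on the tail index $\kappa$ of the variance process. The reason is that microstructure noise and option errors have a fixed scale, whereas the variance has a power tail. A day with variance $v$ carries information of order $\sqrt{m\min(v,m)}$ in its prices and of order $v^2$ in its implied variance. Turbulent days dominate the first sum when $\kappa\le1/2$ and the second when $\kappa\le2$. For example, if $1/2<\kappa<2$, the optimal rate for the persistence parameter $\gamma$ of the GARCH-It\^o-IV model is
\[
\min\{n^{-1/2}m^{-1/4},\ n^{-1/\kappa}\}.
\]
Our estimators need neither a relation between $n$ and $m$ nor an ergodicity assumption. Their normal limit comes from a conditioning argument that does not require the normalized information to converge.

Section 2 recalls the models and defines $\kappa$. Section 3 compares our results with earlier ones. Section 4 gives the estimators and the theorems, and Section 5 works out the rates. Section 6 concludes. The proofs are in the Appendix.

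\section{Unified models and their tail index}

As in the GARCH representations of YZZC, the log price $X$ has zero drift. Write $x_i(t)=X_{i-1+t}-X_{i-1}$ for $t\in[0,1]$, $Z_i=x_i(1)$ and $v_i=\sigma_i^2$.

\subsection{GARCH-It\^o-OI model}

\begin{definition}[YZZC]
The GARCH-It\^o-OI model with parameter $\theta=(\omega,\beta,\gamma,\alpha)^T$ is $dX_t=\sigma_t\,dB_t$, where $B$ is a Brownian motion and
\[
\sigma^2_{i-1+t}=c_i(t)+\beta x_i(t)^2,\quad c_i(t)=(1-t)v_{i-1}+tw_i,\quad w_i=\omega+\gamma v_{i-1}+\alpha O_{i-1}.
\]
Here $O_i$ is the option-implied variance observed at time $i$.
\end{definition}

Thus $v_i=w_i+\beta Z_i^2$. Running this recursion on the data with a candidate $\theta$ defines $v_i(\theta)$, $w_i(\theta)$ and $c_i(t;\theta)$. Put
\[
G_i(t;\theta)=\int_0^te^{\beta(t-s)}c_i(s;\theta)\,ds,\quad p_0=\int_0^1e^{\beta(1-s)}(1-s)\,ds,\quad p_1=\int_0^1e^{\beta(1-s)}s\,ds.
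\]
The conditional variance of $Z_i$ is $h_i=G_i(1)=p_0v_{i-1}+p_1w_i$. With $\omega^g=\omega(p_0+p_1)$ and $\beta^g=\beta(p_0+\gamma p_1)$,
\begin{equation}\label{garch}
h_{i+1}=\omega^g+\gamma h_i+\beta^gZ_i^2+\alpha p_1O_i+\alpha p_0O_{i-1}.
\end{equation}
Note that $\partial_\beta\beta^g\ge p_0\ge1/2$.

\subsection{GARCH-It\^o-IV model}

\begin{definition}[YZZC]
In the GARCH-It\^o-IV model the price follows Definition 1 with $\alpha=0$, and the observed implied variance is
\[
IV_i^2=ah_{i+1}+b+e_i,\qquad e_i=\rho e_{i-1}+u_i,\qquad u_i\ \text{i.i.d.}\ N(0,\sigma_u^2).
\]
The parameters are $\theta=(\omega,\beta,\gamma)^T$ and $\phi=(\omega,\beta,\gamma,\rho,a,b,\sigma_u^2)^T$.
\end{definition}

With $\psi=(a\omega^g+b(1-\gamma),\ a\beta^g,\ \gamma)^T$, equation \eqref{garch} gives
\begin{equation}\label{reduced}
IV_i^2=\psi_1+\psi_2Z_i^2+\psi_3IV_{i-1}^2+e_i-\gamma e_{i-1}.
\end{equation}
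The vector $\vartheta=(\omega,\beta,\gamma,\psi_1,\psi_2,\rho,\sigma_u^2)^T$ is a smooth reparametrization of $\phi$, with
\begin{equation}\label{ab}
a=\psi_2/\beta^g,\qquad b=(\psi_1-a\omega^g)/(1-\gamma).
\end{equation}
Whenever a formula below is used for this model, the entries involving $\alpha$ or $O_i$ are deleted.

\subsection{The tail index}

For $\varrho>0$ consider, on $[0,1]$ and with $V_0=0$,
\begin{equation}\label{lamperti}
dV_t=\sqrt\beta\,dB_t-q(t)\tanh V_t\,dt,\qquad q(t)=\frac12\Big(\beta+\frac{\varrho-1}{1-t+\varrho t}\Big).
\end{equation}
Let $A=\gamma\cosh^2V_1$, where $\varrho=\gamma$. By Lemma 1 below, $A$ has the limiting law of $v_i/v_{i-1}$ as $v_{i-1}\to\infty$. It is unbounded and has all moments. Under the stability condition $\E\log A<0$, convexity therefore gives a unique $\kappa>0$ with
\[
\E A^\kappa=1.
\]
This is the tail index of Kesten (1973) and Goldie (1991).

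The variable $A$ is the closing variance of a day with $v_{i-1}=1$ and $w_i=\gamma$. On such a day $y=\E\sigma^2$ solves $y'=\gamma-1+\beta y$, so
\[
\E A=\gamma+\beta^g=1+(e^\beta-1)(\beta+\gamma-1)/\beta .
\]
The condition $\gamma+\beta^g<1$ of YZZC is thus equivalent to $\kappa>1$, and to $\beta+\gamma<1$. Every $\kappa>0$ occurs, because $\E A^p$ is continuous in $(\beta,\gamma)$, is below one for small $\beta$, and is above one for $\gamma$ near one.

\section{Comparison with other results}

The first group of related results fits a GARCH-It\^o model to daily realized volatilities. Kim and Wang (2016), YZZC, Song et al.\ (2021) and Kim, Shin and Wang (2023) obtain the rate $m^{-1/4}+n^{-1/2}$. Song (2026) obtains a $\sqrt n$ limit for a network model under $n=o(m)$ in the noisy case. Kim and Shin (2023) treat heavy-tailed errors in the volatility proxy. Heavy-tailed errors are an obstacle to estimation, as they are for the ordinary GARCH quasi-likelihood (Mikosch and Straumann, 2006). Here the heavy tail belongs to the signal, and it helps.

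The second group treats parametric diffusions observed with noise. Gloter and Jacod (2001) found the rate $m^{-1/4}$ on a fixed interval, Rei\ss{} (2011) describes how the information depends on the volatility level, and Nakakita and Uchida (2019) treat ergodic diffusions. This work suggests the rate $n^{-1/2}m^{-1/4}$ for estimation from prices. For $\beta$ and $\gamma$, we find that this is correct exactly when $\kappa>1/2$.

The third group shows that regressors of infinite variance accelerate estimation in linear regression (Davis and Wu, 1997; Samorodnitsky et al., 2007). This is the mechanism behind our rate $n^{-1/\kappa}$.

We also borrow several tools. The pilot estimator is self-weighted as in Ling (2007). The estimating equation combines pre-averaging with exact martingale estimating functions (Bibby and S\o rensen, 1995), which are explicit when the squared diffusion coefficient is quadratic (Forman and S\o rensen, 2008). The lower bound reveals the price on a coarse grid, as in Gloter and Jacod (2001), and uses the bridge parametrization of Roberts and Stramer (2001).

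\section{Parameter estimation for the two models}

We observe $X_i$, and $O_i$ or $IV_i^2$, for $i=0,\dots,n$. Inside day $i$ we observe $Y_{t_{i,j}}=X_{t_{i,j}}+\epsilon_{t_{i,j}}$ at deterministic times. There are at most $C_0m$ of these per day, and all gaps between consecutive sampling times, including the integers, are at most $C_0/m$. The parameter space $\Theta$ for $\theta$ is a compact rectangle with positive coordinates on which $\gamma\le\gamma_u<1$. An estimator may be given any value when the formula defining it fails.

\subsection{Estimators for GARCH-It\^o-OI model}

Fix $\bar\gamma\in(\gamma_u,1)$, and let $\bar v_i=1+\sum_{k=0}^{i-1}\bar\gamma^kZ_{i-k}^2$ and $n_0=\lceil\sqrt n\rceil$. The pilot estimator is
\[
\tilde\theta\in\arg\min_{\theta\in\Theta}\sum_{i=1}^{n_0}\{Z_i^2-h_i(\theta)\}^2/\bar v_{i-1}^2 .
\]
Divide each day $i>n_0$ into
\[
K_i=\Big\lceil(20C_0)^{-1}\sqrt{m\{v_{i-1}(\tilde\theta)\wedge m\}}\Big\rceil
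\]
equal cells, so that turbulent days receive more cells. Measure time from the start of the day. Cell $k$ starts at $s_k=(k-1)/K_i$. Split it into five equal open intervals, and let $\langle f\rangle_j$ be the average of $f$ over the sampling times in the $j$th of them. For large $m$, each contains at least $m/(10C_0K_i)$ sampling times. Put
\[
y_j=\langle Y-X_{i-1}\rangle_j,\qquad Q=(y_5-y_1)(y_4-y_2),\qquad P=y_2y_4,\qquad \Delta=\langle t\rangle_4-\langle t\rangle_2 .
\]
With $G=G_i(\cdot\,;\theta)$, the residual of the cell is
\[
r_{ik}(\theta)=\frac1\Delta\Big[Q-\langle G\rangle_4+\langle G\rangle_2-\Big(\frac{\langle e^{\beta t}\rangle_4}{\langle e^{\beta t}\rangle_2}-1\Big)(P-\langle G\rangle_2)\Big].
\]
At the true parameter its conditional mean is exactly zero, whatever the noise variance. For this reason no relation between $n$ and $m$ is needed. Let
\[
\varsigma_{ik}(\theta)=c_i(s_k;\theta)+\beta y_1^2,\qquad z_{ik}=\frac{\nabla\varsigma_{ik}(\tilde\theta)}{\varsigma_{ik}(\tilde\theta)^2},\qquad U(\theta)=\sum_{i=n_0+1}^n\sum_{k=1}^{K_i}z_{ik}r_{ik}(\theta).
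\]
The estimator $\hat\theta$ is a root of $U$ in $\{|\theta-\tilde\theta|\le n^{-1/10}\}$. Its covariance is estimated by $\hat\Sigma=\hat H^{-1}\hat\Omega\hat H^{-1}$, where
\[
\hat H=\sum_{i,k}z_{ik}\nabla\varsigma_{ik}(\tilde\theta)^T,\qquad\hat\Omega=\sum_{i,k}z_{ik}z_{ik}^Tr_{ik}(\hat\theta)^2 .
\]

\subsection{Estimators for GARCH-It\^o-IV model}

Compute $\tilde\theta$, $\hat\theta$ and $\hat\Sigma$ as above. Estimate \eqref{reduced} by instrumental variables:
\[
\tilde\psi=\Big(\sum_{i=1}^n\mathbf z_i\mathbf x_i^T\Big)^{-1}\sum_{i=1}^n\mathbf z_iIV_i^2,\quad \mathbf z_i=(1,Z_i^2,v_{i-1}(\tilde\theta))^T,\quad\mathbf x_i=(1,Z_i^2,IV_{i-1}^2)^T.
\]
Let $M_0(\psi)=0$, $M_i(\psi)=\psi_1+\psi_2Z_i^2+\psi_3M_{i-1}(\psi)$ and $\tilde e_i=IV_i^2-M_i(\tilde\psi)$. Let $(\hat\rho,\hat\sigma_u^2)$ be the least squares AR(1) fit to $(\tilde e_i)$, without intercept. Put $f_i(\psi,\rho)=\nabla M_i(\psi)-\rho\nabla M_{i-1}(\psi)$ and $\hat f_i=f_i(\tilde\psi,\hat\rho)$. One Gauss--Newton step gives
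\[
\hat\psi=\tilde\psi+\hat F^{-1}\sum_{i=1}^n\hat f_i(\tilde e_i-\hat\rho\tilde e_{i-1}),\qquad\hat F=\sum_{i=1}^n\hat f_i\hat f_i^T .
\]
The vector $\hat\tau=(\hat\theta^T,\hat\psi^T,\hat\rho,\hat\sigma_u^2)^T$ estimates $\Pi\vartheta$, where the $8\times7$ matrix $\Pi$ repeats $\gamma$ in the position of $\psi_3$. We merge the two estimates of $\gamma$ by minimum distance:
\[
\check\vartheta=\hat{\mathcal I}^{-1}\Pi^T\hat W\hat\tau,\quad\hat{\mathcal I}=\Pi^T\hat W\Pi,\quad\hat W=\diag\Big(\hat\Sigma^{-1},\frac{\hat F}{\hat\sigma_u^2},\frac n{1-\hat\rho^2},\frac n{2\hat\sigma_u^4}\Big).
\]
The final estimator $\check\phi$ is obtained from $\check\vartheta$ by \eqref{ab}. The standard error of its $j$th coordinate is $\widehat{se}_j=(\nabla\phi_j^T\hat{\mathcal I}^{-1}\nabla\phi_j)^{1/2}$, with the gradient in $\vartheta$ taken at $\check\vartheta$.

\subsection{Asymptotic theory of estimators}

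The subscript $0$ marks true parameters. All limits are along an arbitrary sequence with $n\to\infty$ and $m\to\infty$. For a positive definite matrix, the exponent $1/2$ denotes the upper triangular Cholesky factor. Put $\Psi_p(x)=\int_1^{2x}y^{p-\kappa-1}dy$ and
\[
R=n\sqrt m,\qquad J=n\sqrt m\,\Psi_{1/2}(m\wedge n^{1/\kappa}),\qquad S=n\,\Psi_2(n^{1/\kappa}).
\]
Table 1 gives the orders of $J$ and $S$.

\begin{assumption}
(a) $\theta_0$ is interior to $\Theta$, $\E\log A<0$ at $\theta_0$, and $v_0>0$ is a known constant.

(b) The noise variables are i.i.d., centered and independent of $B$, with a finite fourth moment.

(c1) In the OI model, $O_i$ is nonnegative, uniformly bounded, and a function of $(Z_1,\dots,Z_i,\Upsilon)$, where the random element $\Upsilon$ is independent of $B$ and the noise. These functions and the law of $\Upsilon$ do not depend on $\theta$. With probability tending to one, the smallest eigenvalue of $n^{-1}\sum_{i=1}^n(1,O_{i-1},O_i)^T(1,O_{i-1},O_i)$ exceeds a positive constant.

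(c2) In the IV model, $a_0\ne0$, $|\rho_0|<1$, $\sigma_{u,0}^2>0$, and $(e_i)$ is stationary and independent of $B$ and the noise.
\end{assumption}

Condition (c1) makes the exogeneity of $O_i$ precise while allowing feedback from daily returns. Some condition on the variation of $O_i$ is necessary, since a constant $O_i$ confounds $\alpha$ with $\omega$. The independence in (c2) is stronger than that stated by YZZC; it is also assumed by Song et al.\ (2021). We do not assume $\gamma+\beta^g<1$, $n^2/m\to0$, or stationarity of the prices or of $O_i$.

Theorems 1 and 2 concern the OI model. They also hold for the price-based estimator $\hat\theta$ in the IV model.

\begin{theorem}
Under Assumption 1, the root $\hat\theta$ exists and is unique with probability tending to one, and
\[
|\hat\omega-\omega_0|+|\hat\alpha-\alpha_0|=O_p(R^{-1/2}),\qquad|\hat\beta-\beta_0|+|\hat\gamma-\gamma_0|=O_p(J^{-1/2}).
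\]
\end{theorem}

\begin{theorem}
Under Assumption 1, $(\hat\Sigma^{-1})^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,I)$.
\end{theorem}

Theorems 3 and 4 concern the IV model.

\begin{theorem}
Under Assumption 1, $\check\phi_j-\phi_{0,j}=O_p(r_j)$ with the following rates:
\[
\begin{array}{c|ccccc}
\phi_j&\omega&\beta&\gamma&a&b,\ \rho,\ \sigma_u^2\\\hline
r_j&R^{-1/2}&J^{-1/2}&(J+S)^{-1/2}&J^{-1/2}+S^{-1/2}&n^{-1/2}
\end{array}
\]
\end{theorem}

\begin{theorem}
Let Assumption 1 hold.

(a) $\hat{\mathcal I}^{1/2}(\check\vartheta-\vartheta_0)\xrightarrow{d}N(0,I_7)$. For every $j$, $(\check\phi_j-\phi_{0,j})/\widehat{se}_j\xrightarrow{d}N(0,1)$, and both $\widehat{se}_j/r_j$ and its reciprocal are $O_p(1)$.

(b) Let $(a^*,b^*)$ be the infeasible least squares estimator from regressing $IV_i^2-\rho_0IV_{i-1}^2$ on $(h_{i+1}(\theta_0)-\rho_0h_i(\theta_0),\,1-\rho_0)$. If $S=o(J)$, then $\check a-a^*=o_p(S^{-1/2})$ and $\check b-b^*=o_p(n^{-1/2})$.
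\end{theorem}

The last theorem shows that none of the rates can be improved. In the OI model, read $\theta$ for $\phi$. Let $\PP_\phi$ be the law of all observations.

\begin{theorem}
Let Assumption 1 hold, with $N(0,\sigma_\epsilon^2)$ noise of known variance $\sigma_\epsilon^2>0$. In either model, let $r_j$ be the rate of a coordinate in Theorem 1 or Theorem 3 respectively, and let $0<t_n=o(r_j)$. There are parameters $\phi_n\to\phi_0$ with $|\phi_{n,j}-\phi_{0,j}|\ge2t_n$ for large $n$ and $\|\PP_{\phi_n}-\PP_{\phi_0}\|_{TV}\to0$. Consequently, for every estimator $T$,
\[
\liminf\ \max_{\phi\in\{\phi_0,\phi_n\}}\PP_\phi(|T-\phi_j|\ge t_n)\ge\tfrac12 .
\]
\end{theorem}

\section{Rates under different tail indices}

\begin{table}[ht]
\centering
\caption{Orders of $J$ and $S$, with $\bar m=m\wedge n^{1/\kappa}$.}
\medskip
\begin{tabular}{llll}
\hline
Tail index&$J$&$S$&Options improve the rate of $\gamma$\\\hline
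$\kappa>2$&$n\sqrt m$&$n$&never\\
$\kappa=2$&$n\sqrt m$&$n\log n$&iff $m=o(\log^2n)$\\
$1/2<\kappa<2$&$n\sqrt m$&$n^{2/\kappa}$&iff $m=o(n^{4/\kappa-2})$\\
$\kappa=1/2$&$n\sqrt m\log\bar m$&$n^4$&iff $m=o(n^6/\log^2n)$\\
$\kappa<1/2$&$n\sqrt m\,\bar m^{1/2-\kappa}$&$n^{2/\kappa}$&iff $m=o(n^{3/\kappa})$\\\hline
\end{tabular}
\end{table}

The last column refers to the IV model and is the condition $J=o(S)$. The table has three consequences.

First, consider the regime of YZZC, where $\kappa>1$ and $n^2/m\to0$. The rates of $\omega$, $\beta$, $\gamma$ and $\alpha$ all improve by the factor $m^{-1/4}$. The rate of $a$ improves to $n^{-1/\kappa}$ if $\kappa<2$. Since $S=o(J)$ there, $a$ and $b$ are estimated as accurately as if $\theta_0$ and $\rho_0$ were known.

Second, the band $1<\kappa\le2$ lies inside the parameter space of YZZC and borders the integrated case $\beta+\gamma=1$. Their Theorem 4 needs an additional moment condition that excludes this band. Indeed, the $(a,a)$ entries of both matrices in its covariance equal $\E(h_{i+1}-\rho h_i)^2/\sigma_u^2$ under stationarity. By Lemma 1(a), this is at least a constant times $\E v_{i-1}^2$. That moment is infinite for $\kappa\le2$, because Lemma 2(c), applied given $v_0$, yields $n^{-1}\sum v_i^2\to\infty$ in probability. Our Theorem 4 covers the band.

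Third, if $\kappa<1/2$ and $m\le n^{1/\kappa}$, prices determine $\beta$ and $\gamma$ at the rate $n^{-1/2}m^{-(1-\kappa)/2}$. As $\kappa$ decreases to zero, the exponent of $m$ moves from the noisy value $1/4$ to the noise-free value $1/2$.

\section{Conclusion}

We have determined the optimal rate of every parameter of the two models and given estimators that attain these rates with standard normal inference. The gains rely on the models as specified, in particular on the intraday dynamics, exact daily closes, and errors whose scale does not grow with the volatility. We do not claim that the asymptotic variance of $\hat\theta$ is minimal. The optimal constants, the case $\E\log A\ge0$, and finite-sample performance are not treated here.

\appendix
\section{Proofs}

We drop the subscript $0$ when no confusion can arise. Constants $c,C>0$ do not depend on $n,m,i$. The filtration $\F_t$ is generated by $\Upsilon$ and by $B$ and the noise up to time $t$, and $\E_i=\E[\,\cdot\mid\F_i]$. We write $U_n\gtrsim_pb_n$ if $U_n\ge0$ and $b_n/U_n=O_p(1)$, and $U_n\asymp_pb_n$ if also $U_n=O_p(b_n)$. For symmetric matrices these relations refer to all eigenvalues. Note that $v_i(\theta)\ge c$ on $\Theta$.

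\subsection{The variance process}

\begin{lemma}
Let $V(t)=\arsinh\{x_i(t)\sqrt{\beta/c_i(t)}\}$. Then $\sigma^2_{i-1+t}=c_i(t)\cosh^2V(t)$, and $V$ solves \eqref{lamperti} with $\varrho=w_i/v_{i-1}\in[\gamma,C]$, driven by the Brownian increments $B$ of day $i$. The following hold uniformly, given $\F_{i-1}$.

(a) $|V-\sqrt\beta B|\le C$. The density of the law of $V$ with respect to that of $\sqrt\beta B$, and its reciprocal, are bounded in every $L^p$. Hence $\sup_t\sigma_{i-1+t}^2/v_{i-1}$ is bounded in every $L^p$, and $\PP(Z_i^2/v_{i-1}\in\Lambda\mid\F_{i-1})\ge c_\Lambda>0$ for each nondegenerate interval $\Lambda\subset(0,\infty)$.

(b) $|\E_{i-1}v_i^p-v_{i-1}^p\E A^p|\le C_pv_{i-1}^{p-1}$ for every $p>0$.
\end{lemma}

\begin{proof}
The equation follows from It\^o's formula. Its drift is bounded, so (a) follows from Girsanov's theorem. Construct $A_i$, a copy of $A$, from the same Brownian increments. Since $|\varrho-\gamma|\le C/v_{i-1}$, Gronwall's inequality bounds the distance between the two solutions of \eqref{lamperti} by $C/v_{i-1}$. Now $v_i=w_i\cosh^2V(1)$ and $\log\cosh$ is Lipschitz. Hence $|\log\{v_i/(A_iv_{i-1})\}|\le C/v_{i-1}$, which gives (b).
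\end{proof}

For an interval $\Lambda$ as above, let $N_\Lambda(x)$ count the $i\in(n_0,n]$ with $v_{i-1}\ge x$ and $Z_i^2/v_{i-1}\in\Lambda$.

\begin{lemma}
(a) $\sum_{i=0}^n\PP(v_i\ge x)\le Cnx^{-\kappa}$ for $x>0$.

(b) $\PP(N_\Lambda(x)<k)\le C_\Lambda kx^\kappa/n$ for $x\ge1$ and integers $k\ge1$.

(c) For $p>0$ and any sequence $x\in[1,\infty]$, with $x_n=x\wedge n^{1/\kappa}$, both
\[
\sum_{i=0}^n(v_i\wedge x)^p\qquad\text{and}\qquad\sum_{i=n_0+1}^n(v_{i-1}\wedge x)^p\,1\{Z_i^2/v_{i-1}\in\Lambda\}
\]
are $\asymp_pn\Psi_p(x_n)$.
\end{lemma}

\begin{proof}
Fix $\nu\in((\kappa-1)^+,\kappa)$, so that $\E A^\nu<1$. By Lemma 1(b) there are $c_1>0$ and $L\ge1$ such that, when $v=v_{i-1}\ge L$,
\begin{equation}\label{drift}
\E_{i-1}v_i^\nu\le(1-c_1)v^\nu,\qquad|\E_{i-1}v_i^\kappa-v^\kappa|\le c_1v^\nu/2 .
\end{equation}

(a) We may assume $x\ge L$. Let $f(v)=\min\{(v^\kappa+v^\nu)/x^\kappa,(v/x)^\nu\}$. On $[L,\infty)$ both functions in the minimum have nonpositive drift, and hence so does $f$. On $[x,\infty)$ we have $f(v)=(v/x)^\nu\ge1$, so the drift is at most $-c_1$. Below $L$ it is at most $Cx^{-\kappa}$. Thus
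\[
\E_{i-1}f(v_i)\le f(v_{i-1})-c_11\{v_{i-1}\ge x\}+Cx^{-\kappa}.
\]
Take expectations, sum, and use $f(v_0)\le Cx^{-\kappa}$.

(b) By monotonicity we may take $x$ so large that $v_{i-1}<x$ implies $w_i<x$. We first bound the overshoot. On $\{v_{i-1}<x\}$ define $y>0$ by $w_i\cosh^2y=x$. Then $v_i\ge x$ if and only if $|V(1)|\ge y$, and in that case $v_i\le xe^{2(|V(1)|-y)}$. The normal tail satisfies $\bar\Phi(s+t)\le e^{-t^2/2}\bar\Phi(s)$ for $s,t\ge0$. With $|V-\sqrt\beta B|\le C$ this gives, for $s\ge2C$,
\[
\PP(|V(1)|\ge y+s\mid\F_{i-1})\le e^{-(s-2C)^2/(2\beta)}\,\PP(|V(1)|\ge y\mid\F_{i-1}).
\]
Therefore $\E_{i-1}[v_i^\kappa1\{v_i\ge x\}]\le Cx^\kappa\PP(v_i\ge x\mid\F_{i-1})$ on $\{v_{i-1}<x\}$.

Now let $f(v)=(v^\kappa-v^\nu-L^\kappa+L^\nu)^+\le v^\kappa$. Its drift is at least some $c_2>0$ everywhere. On $[L,\infty)$ this follows from \eqref{drift}. Below $L$, $f$ vanishes, and $v_i\ge2L$ has probability bounded below by Lemma 1(a).

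Start at a finite stopping time $T_0$ with $v_{T_0}<x$, and let $T$ be the next entrance time of $[x,\infty)$. Optional stopping at $T\wedge(T_0+N)$, the overshoot bound and $N\to\infty$ give $c_2\E_{T_0}(T-T_0)\le x^\kappa+Cx^\kappa$. After each visit to $[x,\infty)$, the next day has $Z_i^2/v_{i-1}\in\Lambda$ with conditional probability at least $c_\Lambda$. The expected time after $n_0$ needed to collect $k$ such days is therefore at most $C_\Lambda kx^\kappa$. Apply Markov's inequality.

(c) By (a), $\max_{i\le n}v_i=O_p(n^{1/\kappa})$ and $\E\sum(v_i\wedge x_n)^p\le Cn\Psi_p(x_n)$. This gives the upper bounds. For $0<\eta\le1/2$, the second sum equals
\[
\int_0^xpz^{p-1}N_\Lambda(z)\,dz\ \ge\ p\eta^p\int_1^{2x_n}y^{p-1}N_\Lambda(\eta y)\,dy .
\]
Call $y\in[1,2x_n]$ bad if $N_\Lambda(\eta y)<\eta ny^{-\kappa}$. By (b), this has probability at most
\[
C(\eta ny^{-\kappa}+1)(1\vee\eta y)^\kappa/n\le C(\eta+\eta^\kappa+n^{-1}).
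\]
By Fubini's theorem and Markov's inequality, outside an event of twice this probability the bad points carry at most half of the measure $y^{p-\kappa-1}dy$. The sum is then at least $p\eta^{p+1}n\Psi_p(x_n)/2$.
\end{proof}

\begin{lemma}
Let $\zeta_i=(1,O_{i-1},O_i,Z_i^2,v_{i-1})^T$. Then $\sum_{i=n_0+1}^n\zeta_i\zeta_i^T/\bar v_i^2\gtrsim_pn$. The same holds with $v_{i-1}$ or $1$ in place of $\bar v_i$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Each assertion below holds with probability at least $1-\varepsilon$ for large $n$, with constants depending on $\varepsilon$. We claim that every unit vector $\lambda$ satisfies $|\lambda^T\zeta_i|\ge c$ for at least $cn$ indices.

Write $\zeta_i=(\zeta_i',\zeta_i'')$ with $\zeta_i''=(Z_i^2,v_{i-1})$, and split $\lambda$ in the same way. By (c1) and boundedness, $|\lambda'\cdot\zeta_i'|\ge c_1|\lambda'|$ for at least $2c_1n$ indices, for every $\lambda'$. In the IV model this is trivial. By Lemma 2(a) and $Z_i^2\le v_i/\beta$, there is $M$ such that $|\zeta_i''|>M$ for at most $c_1n$ indices. This proves the claim when $|\lambda''|\le c_1|\lambda'|/(2M)$.

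Otherwise $|\lambda''|\ge c_2$. On at least one of the intervals $\Lambda=[1,2]$ and $\Lambda=[3,4]$,
\begin{equation}\label{two}
|\lambda_1''s+\lambda_2''|\ge c_3|\lambda''|\qquad\text{for all }s\in\Lambda .
\end{equation}
For a large fixed $x$, the indices counted by $N_\Lambda(x)$ then satisfy $|\lambda^T\zeta_i|\ge c_2c_3x-C\ge1$. By Lemma 2(b) there are at least $cn$ of them. The claim follows.

For $0<s<\kappa\wedge1$, Lemma 2(a) gives $\sum_{i\le n}\E\bar v_i^s\le Cn$. So $\bar v_i$ exceeds a large constant for at most $cn/2$ indices, which proves the first statement. The others follow from $1\vee v_{i-1}\le C\bar v_i$.
\end{proof}

Let $D=\diag(R,J,J,R)^{1/2}$ and $\NN=\{|\theta-\theta_0|\le2n^{-1/10}\}$, and put
\[
k_i=\sqrt{m(v_{i-1}\wedge m)},\qquad\ell_i=\frac1{\sqrt J}\Big(1+\frac{\partial_\gamma v_{i-1}(\theta_0)}{v_{i-1}}\Big)+\frac1{v_{i-1}\sqrt R}.
\]
Let $\mathcal E_i=\{\max_{j<i}v_j\le n^{2/\kappa}\}$. By Lemma 2, $\PP(\mathcal E_n)\to1$ and $\sum_{i>n_0}k_i\asymp_pJ$.

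\begin{lemma}
We have $\sum_{i=1}^nk_i\ell_i^2=O_p(1)$. Moreover, there are constants $\delta_n\to0$ such that on $\mathcal E_i$, for $\theta\in\NN$ and $t\in[0,1]$,
\begin{gather*}
|c_i(t;\theta)/c_i(t)-1|\le\delta_n,\qquad|D^{-1}\nabla c_i(t;\theta)|\le Cv_{i-1}\ell_i,\\
|D^{-1}\{\nabla c_i(t;\theta)-\nabla c_i(t;\theta_0)\}|\le\delta_nv_{i-1}\ell_i,\qquad\ell_i\le CR^{-1/2}\log^2n .
\end{gather*}
\end{lemma}

\begin{proof}
We have $\partial_\gamma v_i/v_i=\gamma^{-1}\sum_{k=1}^id_{ik}$, where $d_{ik}=\gamma^kv_{i-k}/v_i\le1$. The function $\sqrt{v\wedge\bar m}/v^2$ is decreasing, so $d_{ik}^2\sqrt{v_i\wedge\bar m}\le\sqrt{(\gamma^kv_{i-k})\wedge\bar m}$. With $s=\kappa\wedge1/4$, Lemma 2(a) gives
\[
\E\sum_id_{ik}^2\sqrt{v_i\wedge\bar m}\le Cn\int_0^{\bar m}y^{-1/2}\min\{1,(\gamma^k/y)^\kappa\}\,dy\le Cn\gamma^{ks}\Psi_{1/2}(\bar m).
\]
Sum over $k$ by Minkowski's inequality. Since $\max v_i=O_p(n^{1/\kappa})$, we get $\sum k_i(\partial_\gamma v_{i-1}/v_{i-1})^2=O_p(J)$. Also $\sum k_i=O_p(J)$ and $\sum k_i/v_{i-1}^2\le CR$. This proves the first statement.

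For the others, use
\[
v_j(\theta)=\gamma^jv_0+\sum_{k=0}^{j-1}\gamma^k(\omega+\alpha O_{j-1-k}+\beta Z_{j-k}^2),\qquad j=i-1 .
\]
This sum and its first partial derivatives have nonnegative terms. On $\mathcal E_i$, the lags above $\log^2n$ contribute less than any power of $1/n$. Each other term changes over $\NN$ by a factor $1+O(n^{-1/10}\log^2n)$. At $\theta_0$, the derivatives in $\omega$ and $\alpha$ are bounded, $\partial_\beta v_j\le Cv_j$, and $\partial_\gamma v_j\le Cv_j\log^2n$. Since $J\ge cR$, the bounds follow for $t=0$. They extend to $t=1$ by the formula for $w_i$, and to all $t$ by linearity.
\end{proof}

\subsection{Proof of Theorem 1}

\paragraph{Step 1: the pilot.}
Let $d_i(\theta)=h_i(\theta)-h_i$. Since $\bar\gamma>\gamma_u$, this function and its derivatives up to order three are bounded on $\Theta$ by $C\bar v_{i-1}$. Also $\E_{i-1}(Z_i^2-h_i)^2\le C\bar v_{i-1}^2$. The martingale $\sum_{i\le n_0}(Z_i^2-h_i)d_i(\theta)/\bar v_{i-1}^2$ therefore has expected squared $H^3(\Theta)$ norm $O(n_0)$. By Sobolev's inequality its supremum is $O_p(\sqrt{n_0})$. Comparing the criterion at $\tilde\theta$ and at $\theta_0$ gives
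\[
\sum_{i\le n_0}d_i(\tilde\theta)^2/\bar v_{i-1}^2=O_p(\sqrt{n_0}).
\]

By \eqref{garch} and $h_i=p_0v_{i-1}+p_1w_i$, we can write $d_{i+1}(\theta)-\gamma d_i(\theta)=\lambda(\theta)^T\zeta_i$, where $\gamma$ is the coordinate of $\theta$. The coefficient of $v_{i-1}$ is a nonzero constant times $\gamma-\gamma_0$. The coefficients of $Z_i^2$, $O_i$ and $1$ are the changes in $\beta^g$, $\alpha p_1$ and $\omega^g$, the last up to a multiple of $\gamma-\gamma_0$. They control the changes in $\beta$, $\alpha$ and $\omega$ in turn, so $|\lambda(\theta)|\ge c|\theta-\theta_0|$. Use $\bar v_{i-1}\le\bar v_i/\bar\gamma$ and Lemma 3 with sample size $n_0-1$. We obtain $n_0|\tilde\theta-\theta_0|^2=O_p(\sqrt{n_0})$, that is, $|\tilde\theta-\theta_0|=O_p(n^{-1/8})$.

\paragraph{Step 2: localization.}
Fix $M$. Discard day $i>n_0$ if $\tilde\theta\notin\NN$, if $\mathcal E_i$ fails, or if $\sum_{j\le i}k_j\ell_j^2>M$. The daily data before day $i$ decide this, so martingale properties are preserved. By Lemma 4, the limiting probability of discarding any day is arbitrarily small for large $M$. Expectations of sums below are taken over the retained days. On those days $K_i\asymp k_i\ge c\sqrt m$, and
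\begin{equation}\label{loc}
\sum_iK_i\ell_i^2\le CM .
\end{equation}
Within a day we write $v=v_{i-1}$, $K=K_i$, $\ell=\ell_i$ and $\sigma(t)=\sigma_{i-1+t}$. Norms $\|\cdot\|_p$ are conditional on $\F_{i-1}$.

\paragraph{Step 3: the score.}
Condition on the past at the end of the first fifth of a cell, and let $F(t)$ be the conditional mean of $x_i(t)^2$ at later times. Then $F'=c_i+\beta F$, so $F=G+be^{\beta t}$ for some $b$ measurable at the conditioning time. The process $x_i$ is a martingale, and different fifths have independent centered noise. Hence $y_jy_{j'}$ has conditional mean $\langle F\rangle_j$ for $2\le j<j'$, and $y_1(y_4-y_2)$ has conditional mean zero. So $Q$ and $P$ have conditional means $\langle F\rangle_4-\langle F\rangle_2$ and $\langle F\rangle_2$. Substitution shows that $r_{ik}(\theta_0)$ has conditional mean zero. Since $z_{ik}$ is measurable at the conditioning time, the vectors
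\[
\xi_{ik}=D^{-1}z_{ik}r_{ik}(\theta_0)
\]
are martingale differences.

A noise average has $L^4$ norm at most $C\sqrt{K/m}\le C\sqrt{v/K}$. By Lemma 1(a), the Burkholder inequality and the independence of the noise averages,
\begin{equation}\label{mom}
\|y_j-x_i(s_k)\|_4\le C\sqrt{v/K},\qquad\|Q/\Delta\|_4\le Cv,\qquad\|P-x_i(s_k)^2\|_4\le Cv/\sqrt K .
\end{equation}
Here $1/(5K)\le\Delta\le3/(5K)$. For smooth $f$, the ratio $(\langle f\rangle_4-\langle f\rangle_2)/\Delta$ is a weighted mean of $f'$ over the cell. Since $G'=c_i+\beta G$,
\begin{equation}\label{exp}
r_{ik}(\theta)=Q/\Delta-c_i(s_k;\theta)-\beta P+K^{-1}\{b_1v_{i-1}(\theta)+b_2w_i(\theta)+b_3P\}.
\end{equation}
The $b_j$ depend only on $\beta$ and the sampling times of the cell, and they and their derivatives in $\beta$ are bounded.

By Lemma 4, $D^{-1}z_{ik}$ is a function of $(s_k,y_1/\sqrt v)$ whose size and Lipschitz constant are at most $C\ell/v$. Thus $\|\xi_{ik}\|_4\le C\ell$, and \eqref{loc} gives $D^{-1}U(\theta_0)=O_p(1)$.

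\paragraph{Step 4: the Jacobian.}
Let $\mathbf e_\beta$ be the unit vector of the coordinate $\beta$, and put
\[
g_i(t)=\frac{D^{-1}\{\nabla c_i(t;\theta_0)+x_i(t)^2\mathbf e_\beta\}}{\sigma(t)^2},\qquad H=\sum_{i>n_0}K_i\int_0^1g_i(t)g_i(t)^Tdt .
\]
Then $|g_i|\le C\ell$ and $\|g_i(t)-g_i(s)\|_2\le C\ell\sqrt{|t-s|}$. By \eqref{mom}, \eqref{exp} and Lemma 4, uniformly over the cells,
\begin{gather*}
\|D^{-1}z_{ik}-g_i(s_k)/\sigma(s_k)^2\|_2=o(\ell/v),\\
\Big\|\sup_{\theta\in\NN}|D^{-1}\nabla r_{ik}(\theta)+\sigma(s_k)^2g_i(s_k)|\Big\|_2=o(v\ell).
\end{gather*}
The second bound also holds with $-\nabla\varsigma_{ik}(\tilde\theta)$ in place of $\nabla r_{ik}(\theta)$. Summing with \eqref{loc},
\begin{equation}\label{jac}
\sup_{\theta\in\NN}|D^{-1}\nabla U(\theta)D^{-1}+H|=o_p(1),\qquad D^{-1}\hat HD^{-1}=H+o_p(1).
\end{equation}

\paragraph{Step 5: $H\asymp_p1$.}
The upper bound follows from \eqref{loc}. Let $\chi_i$ be the smallest eigenvalue of the Gram matrix in $L^2[0,1]$ of the three functions $((1-t)v,\,tv,\,x_i(t)^2)/\sigma(t)^2$. It is a continuous function of $\varrho\in[\gamma,C]$ and of the path $V$. It can vanish only if $\sinh^2V$ is a rational function of $t$. Its infimum over $\varrho$ is therefore almost surely positive when $V=\sqrt\beta B$. By Lemma 1(a), $\PP(\chi_i<\eta\mid\F_{i-1})\le\varepsilon(\eta)$, where $\varepsilon(\eta)\to0$ as $\eta\to0$.

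For a unit vector $\lambda$ put $l=D^{-1}\lambda$. Since $l^T(\nabla w_i-\gamma\nabla v_{i-1})=l_\omega+l_\gamma v_{i-1}+l_\alpha O_{i-1}$,
\[
\int_0^1(\lambda^Tg_i)^2dt\ge c\chi_iT_i,\qquad T_i=l_\beta^2+\Big(l_\gamma+\frac{l_\omega+l_\alpha O_{i-1}}{v_{i-1}}\Big)^2\le C\ell_i^2 .
\]
Lemma 3 and $K_i\ge c\sqrt m$ give $\sum K_iT_i\gtrsim_pR(l_\omega^2+l_\alpha^2)$, uniformly in $\lambda$. Furthermore,
\[
(l_\beta^2+l_\gamma^2)\sum K_i\le2\sum K_iT_i+CR(l_\omega^2+l_\alpha^2),
\]
and $\sum K_i\gtrsim_pJ$. Hence $\inf_\lambda\sum K_iT_i\gtrsim_p1$. Finally,
\[
\lambda^TH\lambda\ge c\eta\Big(\sum K_iT_i-C\sum K_i\ell_i^21\{\chi_i<\eta\}\Big).
\]
The last sum does not depend on $\lambda$ and has mean at most $CM\varepsilon(\eta)$. Taking $\eta$ small proves the lower bound.

\paragraph{Step 6: the root.}
Consider $\Phi(\lambda)=\lambda+H^{-1}D^{-1}U(\theta_0+D^{-1}\lambda)$ on the convex set $D(\NN-\theta_0)$. This set contains a ball about zero whose radius tends to infinity. By Steps 3--5, $\Phi(0)=O_p(1)$ and $\Phi$ has Lipschitz constant $o_p(1)$. With probability tending to one, it therefore has a unique fixed point. By Step 1, the search region lies in $\NN$ and contains the corresponding root, with probability tending to one. Thus
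\begin{equation}\label{lin}
D(\hat\theta-\theta_0)=H^{-1}\sum_{i,k}\xi_{ik}+o_p(1)=O_p(1).
\end{equation}
This proves Theorem 1.\qed

\subsection{Proof of Theorem 2}

We condition on a grid that is fine enough to determine $H$ but too coarse to predict the score. Let $L=\lfloor m^{1/8}\rfloor$. Group the cells of each day into stretches of between $L$ and $2L$ consecutive cells. Let $\Xi$ be the sum of the $\xi_{ik}$ over a stretch. Let $\CC$ be generated by $\Upsilon$, all daily closes, and the values of $X$ at all endpoints of stretches.

The partition and the coefficients of each day are functions of $\Upsilon$ and earlier closes. By the Markov property, given $\CC$ the paths on the stretches are independent diffusion bridges. So the variables $\Xi$ are independent given $\CC$. For a stretch $[t_0,t_1]$ of day $i$,
\[
\E[\Xi\mid\CC]=\E[\Xi\mid\mathcal A],\qquad\mathcal A=\F_{i-1+t_0}\vee\sigma(x_i(t_1)).
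\]

\paragraph{Step 1: the conditional means are negligible.}
Put $T=t_1-t_0\le2L/K$, and note that $L\sqrt T\le Cm^{-1/16}$. Let $W=V/\sqrt\beta$, which differs from $B$ by a bounded drift. Define $Q^\circ$ like $Q$, with $x_i$ replaced by $\sigma(t_0)W$ and with the same noise. Define $z^\circ$ like $z_{ik}$, with $(s_k,y_1)$ replaced by $(t_0,x_i(t_0))$. Put
\[
\xi_k^\circ=D^{-1}z^\circ\{Q^\circ/\Delta-\sigma(t_0)^2\},
\]
and let $\Xi^\circ$ be the sum of these over the stretch. Within a cell, the increments of $x_i-\sigma(t_0)W$ have $L^p$ norms at most $C_p\sqrt{vT/K}$. With \eqref{mom}, \eqref{exp} and the Lipschitz bound for $z_{ik}$, this gives
\begin{equation}\label{freeze}
\|\xi_{ik}-\xi_k^\circ\|_2\le C\ell\sqrt T,\qquad\|\Xi-\Xi^\circ\|_2\le C\ell L\sqrt T\le C\ell .
\end{equation}

Let $\QQ$ be the measure that removes the drift of $W$ on this stretch, and let $\mathcal L=d\PP/d\QQ$. In every $L^p(\QQ)$, $\mathcal L-1=O(\sqrt T)$ and $1/\mathcal L=O(1)$. The Brownian bridge covariance gives
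\[
\E_\QQ[Q^\circ/\Delta-\sigma(t_0)^2\mid\mathcal A]=\sigma(t_0)^2\,\frac{\langle t\rangle_5-\langle t\rangle_1}T\Big\{\frac{(W_{t_1}-W_{t_0})^2}T-1\Big\}.
\]
The factors $(\langle t\rangle_5-\langle t\rangle_1)/T$ sum to at most one over the stretch. So $\E_\QQ[\Xi^\circ\mid\mathcal A]$ has $L^3(\QQ)$ norm at most $C\ell$. Also
\[
\|(\mathcal L-1)\Xi^\circ\|_{L^3(\QQ)}\le\|\mathcal L-1\|_{L^{12}(\QQ)}\|\Xi^\circ\|_{L^4(\QQ)}\le C\sqrt TL\ell\le C\ell .
\]
By Bayes' formula and the inequalities of H\"older and Jensen, given $\F_{i-1}$,
\[
\|\E[\Xi^\circ\mid\mathcal A]\|_2^2=\E_\QQ\frac{|\E_\QQ[\mathcal L\Xi^\circ\mid\mathcal A]|^2}{\E_\QQ[\mathcal L\mid\mathcal A]}\le C\|\E_\QQ[\mathcal L\Xi^\circ\mid\mathcal A]\|_{L^3(\QQ)}^2\le C\ell^2 .
\]
With \eqref{freeze}, $\|\E[\Xi\mid\CC]\|_2\le C\ell$. The variables $\E[\Xi\mid\mathcal A]$ are martingale differences along the stretches. Hence
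\begin{equation}\label{means}
\E\Big|\sum\E[\Xi\mid\CC]\Big|^2=\E\sum|\E[\Xi\mid\CC]|^2\le C\,\E\sum_i\frac{K_i}L\ell_i^2\le\frac{CM}L\to0 .
\end{equation}

\paragraph{Step 2: the conditional variance.}
Let $\Omega=\sum\Var(\Xi\mid\CC)$, which is $O_p(1)$ by \eqref{loc}. By Lemma 4 and \eqref{loc},
\begin{equation}\label{lyap}
\E\sum_{\text{stretches}}\Big(\sum_k|\xi_{ik}|\Big)^4\le CL^3\,\E\sum_iK_i\ell_i^4\le\frac{CMm^{3/8}\log^4n}{n\sqrt m}\to0 .
\end{equation}
The following matrices therefore agree up to $o_p(1)$:
\[
\Omega,\qquad\sum\Xi\,\Xi^T,\qquad\sum\E[\Xi\,\Xi^T\mid\F_{i-1+t_0}],\qquad\sum_{i,k}\xi_{ik}\xi_{ik}^T,\qquad D^{-1}\hat\Omega D^{-1}.
\]
The first comparison uses \eqref{means}, \eqref{lyap} and Chebyshev's inequality given $\CC$. The next two differences are martingales along the stretches, with variances bounded by \eqref{lyap}. The last uses \eqref{loc} and $\|\sup_\NN|r_{ik}(\theta)-r_{ik}(\theta_0)|\|_2=o(v)$, which follows from \eqref{exp} and Lemma 4.

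Under $\QQ$, condition on $\F_{i-1+t_0}$ and on the increment $w$ of $W$ over the middle fifth of a cell. The mean of $Q^\circ$ is then $\sigma(t_0)^2w^2$ plus an $\F_{i-1+t_0}$-measurable term. Hence $\Var_\QQ(Q^\circ/\Delta\mid\F_{i-1+t_0})\ge2\sigma(t_0)^4/9$. By \eqref{freeze} and the bound on $\mathcal L-1$, it follows that
\[
\E[\xi_{ik}\xi_{ik}^T\mid\F_{i-1+t_0}]\succeq\tfrac29g_i(t_0)g_i(t_0)^T
\]
up to an error of $L^1$ norm $o(\ell^2)$. Let $H^\circ$ be obtained from $H$ by freezing $g_i$ at the start of each stretch. It is $\CC$-measurable and equals $H+o_p(1)$. Thus $\Omega\succeq\frac29H^\circ+o_p(1)$, and $\Omega\asymp_p1$.

\paragraph{Step 3: the limit.}
Say that $T_n$ is \emph{conditionally normal} with $\CC$-measurable covariance $\Omega_n$ if, for every $\CC$-measurable $\lambda_n=O_p(1)$,
\[
\E[\exp(\mathrm i\lambda_n^TT_n)\mid\CC]-\exp(-\lambda_n^T\Omega_n\lambda_n/2)=o_p(1).
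\]
This property is preserved under adding $o_p(1)$ terms and under multiplication by $\CC$-measurable $O_p(1)$ matrices. By \eqref{means}, \eqref{lyap} and Lyapunov's theorem given $\CC$, the sum $\sum\xi_{ik}$ is conditionally normal with covariance $\Omega$. By \eqref{jac} and \eqref{lin}, $D(\hat\theta-\theta_0)$ is conditionally normal with covariance
\[
(H^\circ)^{-1}\Omega(H^\circ)^{-1}=D\hat\Sigma D+o_p(1)\asymp_p1 .
\]
Cholesky factors satisfy $(\hat\Sigma^{-1})^{1/2}=\{(D\hat\Sigma D)^{-1}\}^{1/2}D$, and Theorem 2 follows.\qed

\subsection{Proofs of Theorems 3 and 4}

Let $D_\psi=\diag(n,S,S)^{1/2}$, and let $\|\cdot\|$ be the $\ell^2$ norm of a sequence indexed by the days. By (c2), any sequence $(d_i)$ determined by the price process and the noise satisfies
\begin{equation}\label{indep}
\E\Big[\Big|\sum d_ie_i\Big|^2\,\Big|\,\F_n\Big]\le C\|d\|^2 .
\end{equation}

\paragraph{Step 1: the design.}
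Here $\zeta_i=(1,Z_i^2,v_{i-1})^T$. We show that $\Gamma=D_\psi^{-1}\sum\zeta_i\zeta_i^TD_\psi^{-1}\asymp_p1$. Lemma 2(c) with $p=2$ and $x=\infty$ gives the upper bound. Let $|\lambda|=1$ and $l=D_\psi^{-1}\lambda$. Uniformly in $\lambda$, Lemma 3 gives $\lambda^T\Gamma\lambda\gtrsim_p\lambda_1^2$, while \eqref{two} and Lemma 2(c) give
\[
2\lambda^T\Gamma\lambda+2\lambda_1^2\ge\sum(l_2Z_i^2+l_3v_{i-1})^2\gtrsim_p\lambda_2^2+\lambda_3^2 .
\]
Together these give the lower bound.

We have $ah_i+b=a_1v_{i-1}+b_1$ for constants $a_1\ne0$ and $b_1$. Hence $\mathbf x_i=\mathbf T\zeta_i+(0,0,e_{i-1})^T$ for a fixed lower triangular matrix $\mathbf T$. Since $S\ge cn$, the matrix $D_\psi^{-1}\mathbf TD_\psi$ and its inverse are bounded. Lemma 4 gives $\|D_\psi^{-1}(\mathbf z-\zeta)\|=o_p(1)$, and \eqref{indep} gives $S^{-1/2}D_\psi^{-1}\sum\mathbf z_ie_{i-1}=o_p(1)$. So $D_\psi^{-1}\sum\mathbf z_i\mathbf x_i^TD_\psi^{-1}$ has an $O_p(1)$ inverse. By \eqref{reduced} and \eqref{indep},
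\[
D_\psi(\tilde\psi-\psi_0)=O_p(1).
\]

Next, $M_i(\psi_0)=ah_{i+1}+b+O(\gamma^i)$ with a deterministic remainder. The sequence $f_i=f_i(\psi_0,\rho_0)$ is obtained from $(1,Z_i^2,M_{i-1}(\psi_0))^T$ by the filter $(1-\rho\mathsf L)(1-\gamma\mathsf L)^{-1}$, where $\mathsf L$ is the lag operator with zero initial values. This filter and its inverse are bounded on $\ell^2$. Thus
\[
F=D_\psi^{-1}\sum f_if_i^TD_\psi^{-1}\asymp_p1 .
\]

\paragraph{Step 2: linear expansions.}
We have $M_i(\psi)=\sum_{k<i}\psi_3^k(\psi_1+\psi_2Z_{i-k}^2)$. On a fixed small neighborhood of $\psi_0$, the sequence $D_\psi^{-1}\nabla M_i$ and each of its derivatives therefore have $\ell^2$ norm uniformly $O_p(1)$. Every nonzero second derivative of $M_i$ involves $\psi_3$. Hence
\begin{equation}\label{res}
\tilde e_i=e_i+O(\gamma^i)-\nabla M_i(\psi_0)^T(\tilde\psi-\psi_0)+o_i,\qquad\|o\|=o_p(1).
\end{equation}
By \eqref{indep} and the Cauchy--Schwarz inequality, the sums of squares and lag-one products of $\tilde e$ and of $e$ differ by $o_p(\sqrt n)$. So $(\hat\rho,\hat\sigma_u^2)$ equals the least squares fit to $e$ up to $o_p(n^{-1/2})$.

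It follows that $\|D_\psi^{-1}(\hat f-f)\|=o_p(1)$ and $D_\psi^{-1}\hat FD_\psi^{-1}=F+o_p(1)$. Insert \eqref{res} in the definition of $\hat\psi$. The geometric term is negligible, because $D_\psi^{-1}\hat f$ has $\ell^2$ norm $O_p(1)$ and tends to zero termwise. Therefore
\[
D_\psi^{-1}\hat F(\hat\psi-\psi_0)=D_\psi^{-1}\sum f_i(\tilde\psi,\hat\rho)(e_i-\hat\rho e_{i-1})+o_p(1).
\]
Apply \eqref{indep} to the derivatives up to order four of the field
\[
(\psi,\rho)\mapsto D_\psi^{-1}\sum f_i(\psi,\rho)(e_i-\rho e_{i-1}).
\]
By Sobolev's inequality, its Lipschitz constant near $(\psi_0,\rho_0)$ is $O_p(1)$. We conclude that
\begin{equation}\label{psi}
D_\psi(\hat\psi-\psi_0)=F^{-1}D_\psi^{-1}\sum f_iu_i+o_p(1).
\end{equation}

\paragraph{Step 3: the joint limit.}
Given $\F_n$, the leading term of \eqref{psi} is exactly $N(0,\sigma_u^2F^{-1})$, and $F$ is $\CC$-measurable. This term depends only on a three-dimensional projection of the standard Gaussian vector that generates $e$.

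To first order, $\sqrt n$ times the error of the AR(1) fit is $n^{-1/2}$ times a pair of centered quadratic forms in that vector, with bounded operator norms. Its classical limit is $N(0,\diag(1-\rho^2,2\sigma_u^4))$. Removing the projection changes these forms by $O_p(1)$ and makes them conditionally independent of the leading term of \eqref{psi}. So, given $\F_n$, the two are asymptotically independent and normal.

Condition first on $\F_n$ and then on $\CC$, and use the proof of Theorem 2. With $D_\tau=\diag(R,J,J,n,S,S,n,n)^{1/2}$, the vector $D_\tau(\hat\tau-\Pi\vartheta_0)$ is conditionally normal. Its inverse covariance is $D_\tau^{-1}\hat WD_\tau^{-1}+o_p(1)\asymp_p1$.

Put $D_\vartheta=\diag(R,J,J+S,n,S,n,n)^{1/2}$. The matrix $D_\tau\Pi D_\vartheta^{-1}$ has orthonormal columns. Hence $D_\vartheta(\check\vartheta-\vartheta_0)$ is conditionally normal, with inverse covariance
\[
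D_\vartheta^{-1}\hat{\mathcal I}D_\vartheta^{-1}+o_p(1)\asymp_p1 .
\]
This proves Theorems 3 and 4(a), apart from the statements on $a$ and $b$.

The parameter $a$ depends only on $(\beta,\gamma,\psi_2)$, and its derivatives in $\beta$ and $\psi_2$ are nonzero. Its standard error is therefore $\asymp_pJ^{-1/2}+S^{-1/2}$, and the Taylor remainder is $O_p(J^{-1}+S^{-1})$. For $b$, the derivative in $\psi_1$ is nonzero, the standard error is $\asymp_pn^{-1/2}$, and the remainder is $O_p(n^{-1})$. Conditional normality gives the remaining statements.

\paragraph{Step 4: the oracle property.}
Let $S=o(J)$. The errors in $\check\beta$ and $\check\gamma$ are then $o_p(S^{-1/2})$, and the error in $\check\omega$ is $o_p(n^{-1/2})$. Put $\check\psi=(\check\psi_1,\check\psi_2,\check\gamma)^T$. The first-order conditions for $\check\vartheta$ say that the first two entries of $\hat F(\check\psi-\hat\psi)$ vanish. By \eqref{psi}, the errors in $(\check\psi_1,\check\psi_2)$ thus equal the coefficients from regressing $u_i$ on the first two entries of $f_i$, up to $(o_p(n^{-1/2}),o_p(S^{-1/2}))$.

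With $\theta_0$ fixed, $ah_{i+1}+b=\psi_1\partial_1M_i+\psi_2\partial_2M_i+O(\gamma^i)$. Up to negligible geometric terms, that regression is therefore the one defining $(a^*,b^*)$, written in the coordinates $(\psi_1,\psi_2)$. Theorem 4(b) follows from \eqref{ab}.\qed

\subsection{Proof of Theorem 5}

Write $d_H^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance.

\begin{lemma}
Consider the law of the noisy prices and the exact close of one day, with $(v_{i-1},w_i,\beta)$ equal to $(v,w,\beta)$ or to $(v',w',\beta')$. Suppose that $v\ge c$, and that $(1,w/v,\beta)$ and $(v'/v,w'/v,\beta')$ lie in a fixed compact rectangle in $(0,\infty)^3$, at distance $\delta$. Then the two laws satisfy
\[
d_H^2\le C\delta^2\sqrt{m(v\wedge m)} .
\]
\end{lemma}

\begin{proof}
Divide the prices by $\sqrt v$, so that the noise variance becomes $\sigma_\epsilon^2/v$. Join the two normalized triples by a segment, and let a dot denote the derivative along it at unit speed. Choose knots $0=s_0<\dots<s_K=1$. If $v\le m$, they are equally spaced with $K=\lceil\sqrt{mv}\rceil$. If $v>m$, they are the sampling times, so $K\le Cm$.

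Let $r(t)=\sqrt{c(t)/\beta}$ and $V=\arsinh(x/r)$. Let $\mathsf b$ be $\beta^{-1/2}$ times the difference between $V$ and its linear interpolation at the knots. Consider the joint law of $(x(s_k))_k$, $\mathsf b$ and the noisy prices. The observed law is a marginal of it, so it suffices to bound the Hellinger distance between joint laws.

Under the law $\QQ$ for which $V/\sqrt\beta$ is a Brownian motion, $\mathsf b$ consists of standard Brownian bridges independent of the knot values. Take the bridge measure, together with Lebesgue measure in the other coordinates, as a reference measure. It does not depend on the parameter. The joint density is
\[
\prod_{k=1}^K\frac{\varphi_{\beta(s_k-s_{k-1})}(V_{s_k}-V_{s_{k-1}})}{\sqrt{r(s_k)^2+x(s_k)^2}}\ \cdot\ \mathcal L(V)\ \cdot\ \prod_j\varphi_{\sigma_\epsilon^2/v}(Y_j-x(t_j)).
\]
Here $\varphi_s$ is the $N(0,s)$ density, and the paths $V$ and $x$ are reconstructed from the knot values and $\mathsf b$. By Girsanov's theorem and It\^o's formula,
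\[
\log\mathcal L=-\frac{q(1)}\beta\log\cosh V_1+\int_0^1\Big(\frac{q'}\beta\log\cosh V+\frac q2\sech^2V-\frac{q^2}{2\beta}\tanh^2V\Big)dt .
\]
The density is positive and pointwise continuously differentiable along the segment. By the Cauchy--Schwarz inequality, $d_H^2$ is at most $\delta^2/4$ times the largest second moment of its score. We bound the scores of the three factors.

Put $\varkappa=-\dot r/r$, which is bounded and Lipschitz in $t$. At the knots, $\dot V=\varkappa\tanh V$. Between them, $\dot V$ is the linear interpolation of these values plus $\dot\beta\,\mathsf b/(2\sqrt\beta)$. Write $\Delta_k$ for increments between knots. The $k$th term of the first factor has score
\[
\frac{\dot\beta}{2\beta}\Big\{\frac{(\Delta_kV)^2}{\beta\Delta_ks}-1\Big\}-\frac{\Delta_kV\,\Delta_k\dot V}{\beta\Delta_ks}+\varkappa(s_k)\sech^2V_{s_k}.
\]
Gaussian integration by parts shows that these are martingale differences under $\QQ$. They are bounded in $L^4(\QQ)$, because $|\Delta_k\dot V|\le C(|\Delta_kV|+\Delta_ks)$. By Burkholder's inequality their sum has $L^4(\QQ)$ norm at most $C\sqrt K$. Since $\mathcal L$ is bounded in $L^2(\QQ)$, its second moment under the true law is at most $CK$.

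The score of $\mathcal L$ is at most $C(1+\sup|V|)$ in absolute value, so it has a bounded second moment.

The score of the last factor has second moment $(v/\sigma_\epsilon^2)\sum_j\E\dot x(t_j)^2$, where
\[
\dot x=r\cosh V\,(\dot V-\varkappa\tanh V).
\]
If $v>m$, every $t_j$ is a knot and $\dot x(t_j)=0$. If $v\le m$, the description of $\dot V$ gives $\|\dot V_t-\varkappa(t)\tanh V_t\|_4\le CK^{-1/2}$. The second moment is then at most $Cmv/K\le CK$. In both cases the total is at most $CK\le C\sqrt{m(v\wedge m)}$.
\end{proof}

\paragraph{Prices.}
Reveal $\Upsilon$, which can only increase the total variation distance. Let $\theta_n$ satisfy $|D(\theta_n-\theta_0)|\to0$, so that $\theta_n\in\NN$ eventually. Let $d_i$ be the Hellinger distance between the two conditional laws of the observations of day $i$, given $\Upsilon$ and the earlier observations. By Lemma 4, on $\mathcal E_i$ the distance $\delta$ of Lemma 5 is at most $C\ell_i|D(\theta_n-\theta_0)|$. On $\mathcal E_n$, therefore,
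\[
\sum_id_i^2\le C|D(\theta_n-\theta_0)|^2\sum_ik_i\ell_i^2,
\]
and the right side tends to zero in $\PP_{\theta_0}$-probability.

This implies convergence in total variation (Kabanov, Liptser and Shiryaev, 1986). We include the argument. Fix $\eta\in(0,1)$. Let $\PP''$ use the conditional laws of $\PP_{\theta_n}$ as long as $\sum_{j\le i}d_j^2\le\eta$, and those of $\PP_{\theta_0}$ afterwards. The square root of its likelihood ratio to $\PP_{\theta_0}$ is a mean-one martingale times the product of the factors $1-d_i^2/2$ before the switch. That product is at least $1-\eta/2$. Hence $\|\PP''-\PP_{\theta_0}\|_{TV}\le\sqrt\eta$. The laws $\PP''$ and $\PP_{\theta_n}$ agree on the event that no switch occurs, so
\[
\|\PP_{\theta_n}-\PP_{\theta_0}\|_{TV}\le2\sqrt\eta+\PP_{\theta_0}\Big(\sum d_i^2>\eta\Big).
\]
Since $\eta$ is arbitrary, the left side tends to zero. Moving one coordinate of $\theta$ by $2t_n$ proves Theorem 5 for the OI model.

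\paragraph{Options.}
In the IV model, given the prices, $(IV_i^2)_{i=0}^n$ is Gaussian with stationary AR(1) covariance and mean $\mu_i=ah_{i+1}+b$. This mean satisfies $\mu_i=\psi_1+\psi_2Z_i^2+\gamma\mu_{i-1}$. Let $\phi_n\to\phi_0$, and let $\delta\mu$ be the difference between the two mean sequences. Then $\delta\mu_0\to0$ and
\[
\delta\mu_i=\gamma_n\,\delta\mu_{i-1}+(\psi_n-\psi_0)^T(1,Z_i^2,\mu_{i-1})^T ,
\]
where $\mu_{i-1}$ is evaluated at $\phi_0$. By Lemma 2(c), $\|\delta\mu\|=o(1)+O_p(|D_\psi(\psi_n-\psi_0)|)$. The conditional Kullback--Leibler divergence is at most
\[
C\|\delta\mu\|^2+Cn\{(\rho_n-\rho_0)^2+(\sigma_{u,n}^2-\sigma_{u,0}^2)^2\}.
\]
The total variation distance between the full laws is at most that between the price laws plus the mean conditional distance. By Pinsker's inequality and bounded convergence,
\[
|D_\vartheta(\vartheta_n-\vartheta_0)|\to0\quad\Longrightarrow\quad\|\PP_{\phi_n}-\PP_{\phi_0}\|_{TV}\to0 .
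\]

It remains to move one coordinate of $\vartheta$ by a sufficiently large constant multiple of $t_n$. For $\omega$, $\beta$, $\gamma$, $\rho$ and $\sigma_u^2$, move that coordinate. For $b$, move $\psi_1$. For $a$, move $\psi_2$ if $S\le J$ and $\beta$ otherwise. The relevant derivatives in \eqref{ab} are nonzero, so $|\phi_{n,j}-\phi_{0,j}|\ge2t_n$, while $|D_\vartheta(\vartheta_n-\vartheta_0)|\le Ct_n/r_j\to0$. The bound for estimators follows because the events $\{|T-\phi_{0,j}|<t_n\}$ and $\{|T-\phi_{n,j}|<t_n\}$ are disjoint.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bibby, B.M., S\o rensen, M., 1995. Martingale estimation functions for discretely observed diffusion processes. \emph{Bernoulli} 1, 17--39.

Bollerslev, T., 1986. Generalized autoregressive conditional heteroskedasticity. \emph{Journal of Econometrics} 31, 307--327.

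Davis, R.A., Wu, W., 1997. M-estimation for linear regression with infinite variance. \emph{Probability and Mathematical Statistics} 17, 1--20.

Engle, R.F., 1982. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.

Forman, J.L., S\o rensen, M., 2008. The Pearson diffusions: a class of statistically tractable diffusion processes. \emph{Scandinavian Journal of Statistics} 35, 438--465.

Gloter, A., Jacod, J., 2001. Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM: Probability and Statistics} 5, 225--242.

Goldie, C.M., 1991. Implicit renewal theory and tails of solutions of random equations. \emph{Annals of Applied Probability} 1, 126--166.

Jacod, J., Li, Y., Mykland, P.A., Podolskij, M., Vetter, M., 2009. Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Processes and their Applications} 119, 2249--2276.

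Kabanov, Yu.M., Liptser, R.Sh., Shiryaev, A.N., 1986. On the variation distance for probability measures defined on a filtered space. \emph{Probability Theory and Related Fields} 71, 19--35.

Kesten, H., 1973. Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica} 131, 207--248.

Kim, D., Shin, M., 2023. Volatility models for stylized facts of high-frequency financial data. \emph{Journal of Time Series Analysis} 44. arXiv:2205.15808.

Kim, D., Shin, M., Wang, Y., 2023. Overnight GARCH-It\^o volatility models. \emph{Journal of Business \& Economic Statistics} 41. arXiv:2102.13467.

Kim, D., Wang, Y., 2016. Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. \emph{Journal of Econometrics} 194, 220--230.

Ling, S., 2007. Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models. \emph{Journal of Econometrics} 140, 849--873.

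Mikosch, T., Straumann, D., 2006. Stable limits of martingale transforms with application to the estimation of GARCH parameters. \emph{Annals of Statistics} 34, 493--522.

Nakakita, S.H., Uchida, M., 2019. Inference for ergodic diffusions plus noise. \emph{Scandinavian Journal of Statistics} 46. arXiv:1805.11414.

Rei\ss, M., 2011. Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Annals of Statistics} 39, 772--802.

Roberts, G.O., Stramer, O., 2001. On inference for partially observed nonlinear diffusion models using the Metropolis--Hastings algorithm. \emph{Biometrika} 88, 603--621.

Samorodnitsky, G., Rachev, S.T., Kurz-Kim, J.-R., Stoyanov, S.V., 2007. Asymptotic distribution of unbiased linear estimators in the presence of heavy-tailed stochastic regressors and residuals. \emph{Probability and Mathematical Statistics} 27, 275--302.

Song, X., 2026. Network realized GARCH-It\^o models: volatility spillovers with high-frequency identification. arXiv:2609.29515.

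Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y., Wang, Y., 2021. Volatility analysis with realized GARCH-It\^o models. \emph{Journal of Econometrics} 222, 393--410.

Yuan, H., Zhou, Y., Zhang, Z., Cui, X., 2019. Forecasting security's volatility using low-frequency historical data, high-frequency historical data and option-implied volatility. arXiv:1907.02666.

\endgroup
\end{document}
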